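# On the Actionability of Monotone Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Institutions that want to improve an outcome often rely on achievement tests and risk predictions. Such measurements are typically *monotone*: improving an individual's condition never worsens the result. Liu, Barocas, Kleinberg and Levy showed that predicting the outcome is seldom the best measurement for choosing an action, and the better measurements they construct are not monotone. We ask whether a planner can compensate by predicting more things. How many monotone measurements match the action value of $B$ unrestricted ones?

We give matching upper and lower bounds in three settings. For monotone Boolean outcomes, $m\ge2$ monotone measurements secure a $\Theta(\min\{1,\,m/B^2,\,2^{m-B}\})$ fraction of the action value in the worst case. For monotone stochastic outcomes, coming within $\varepsilon$ takes $\Theta(B^2/\varepsilon)$ measurements. For arbitrary Boolean outcomes of $s\ge 2^B$ independent states, coming within a fixed small error takes $\Theta(B\sqrt s)$. All the lower bounds hold when the states are independent fair coins. The quadratic gap previously known from witness finding uses dependent inputs, and we replace its threshold argument with a counting argument on two-dimensional grids of individuals.

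## 1 Introduction

Predictive models are widely used to direct interventions in education, medicine and public policy (Kleinberg et al., 2015; Athey, 2017). Liu et al. (2023) formalized a limit of this practice. In their model, a planner takes a budgeted number of measurements of an individual's latent states and then changes one state. They show that, outside degenerate cases, even perfect knowledge of the outcome is a suboptimal measurement for this purpose.

Consider a college that learns this lesson about its dropout predictor. A natural response is to build more predictors: one for failing calculus, one for financial distress, one for dropping out even after tutoring. These instruments share a property with the original predictor. A student who is at least as well off in every respect receives at least as good a result. The *pivotal* measurement of Liu et al., which in their two-state example is $X_1\wedge\neg X_2$, is different. It is positive only if one thing has gone right and another has gone wrong.

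We ask what that negation is worth. If the planner may design any monotone measurements, and may combine their results in any way, how many does it need to act as effectively as a planner with $B$ unrestricted measurements?

The closest earlier result comes from complexity theory. Kawachi, Rossman and Watanabe (2017) proved that finding an element of a hidden nonempty subset of $\{0,1\}^B$ requires $\Omega(B^2)$ non-adaptive monotone queries. This matches the isolation method of Valiant and Vazirani (1986). If the hidden set is read as the set of helpful actions, their theorem gives a quadratic gap for a population with strongly dependent states. It does not cover independent states, as in the worked example of Liu et al. Its proof needs each query to be nearly constant for most sizes of the hidden set. That can fail when a measurement is allowed to inspect the underlying states that generate the set.

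Our contributions are as follows. After giving the model (Section 2) and an example (Section 3), we prove three results in Section 4.

- For monotone Boolean outcomes, we determine the worst-case ratio of action values, up to a constant, for all budgets $B\ge1$ and $m\ge2$ (Theorem 4.4). Even with fair-coin states, $B$ measurements can suffice to help 99% of the population, while a small constant times $B^2$ monotone measurements cannot help more than 1%.
- For monotone stochastic outcomes with arbitrary action costs, $\Theta(B^2/\varepsilon)$ monotone measurements are necessary and sufficient to lose at most $\varepsilon$ (Theorem 4.5).
- For non-monotone outcomes of $s$ independent states, no function of $B$ suffices. The answer is $\Theta(B\sqrt s)$ (Theorem 4.6).

The upper bounds adapt known constructions. The main work is in the lower bounds, which rest on one counting lemma (Lemma 4.2). Section 5 discusses other related work.

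## 2 Model

We use the model of Liu et al. (2023) with binary variables.

- *States.* An individual is a random vector $X\in\{0,1\}^s$, where 1 is the favorable value. We identify $x\in\{0,1\}^s$ with the set $\{i:x_i=1\}$, of size $|x|$. The states are *uniform* if they are independent fair coins.
- *Outcome.* The outcome $Y\in\{0,1\}$ satisfies $\mathbb P(Y=1\mid X=x)=g(x)$, where the structural function $g$ is known. The outcome is *monotone* if $x\subseteq x'$ implies $g(x)\le g(x')$. It is *Boolean* if $g$ takes values in $\{0,1\}$, and we then write $Y(x)$ for $g(x)$.
- *Measurements.* A measurement is a function $\{0,1\}^s\to\{0,1\}$. The planner chooses all its measurements before seeing any result.
- *Actions.* The set $\mathcal A$ contains the null action $\emptyset$ and some or all of the operations $[X_i\leftarrow z]$. Action $a$ changes $x$ to $x^a$ and costs $c(a)\ge0$, with $c(\emptyset)=0$.

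In the *Boolean setting*, $Y$ is Boolean and all $2s$ operations are available at a common cost $c\in[0,1)$.

### 2.1 Action value under a budget

A measurement set $M=(M_1,\dots,M_m)$ and a decision rule $D:\{0,1\}^m\to\mathcal A$ define a policy $\pi=D\circ M$. Its value is
$$\mathbb E\big[g(X^{\pi(X)})-g(X)-c(\pi(X))\big].$$
The *action value* of $M$ is the maximum of this quantity over $D$.

Let $V_B$ be the largest action value of $B$ measurements, and let $V_m^\uparrow$ be the largest action value of $m$ monotone measurements. A policy based on $m$ monotone measurements is called *$m$-monotone*. Its decision rule is unrestricted.

We use two elementary facts. First, a policy can be implemented with $B$ unrestricted measurements exactly when it uses at most $2^B$ actions. Second, call $a$ *pivotal* at $x$ if $Y(x)=0$ and $Y(x^a)=1$. In the Boolean setting,
$$\text{value of }\pi\ \le\ (1-c)\,\mathbb P\big(\pi(X)\text{ is pivotal at }X\big),\tag{1}$$
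with equality if every non-null action taken by $\pi$ is pivotal.

### 2.2 Motivating instances of monotone measurements

**Achievement tests.** A test that is passed by having enough of the relevant skills is monotone, however the skills are combined.

**Risk predictions.** Suppose the states are independent and $f$ is any monotone target. For every set $J$ of observed states, $\mathbb E[f(X)\mid X_J]$ is monotone, and so is the flag obtained by thresholding it. The target may be the outcome, an intermediate risk factor, or a counterfactual outcome $g(x^a)$.

**Noisy tests.** Suppose tests are conditionally independent given $X$ and have monotone pass probabilities. Fixing their noise makes them deterministic monotone measurements, so their action value is at most $V_m^\uparrow$.

Our lower bounds therefore apply to any battery of such instruments.

## 3 Illustrative example with paired states

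Suppose there are $N$ routes to success, each requiring two things:
$$Y=\bigvee_{i=1}^N (X_i\wedge X_i').$$
For instance, $X_i$ could be readiness for program $i$ and $X_i'$ funding for it. The case $N=1$ is the outcome in the example of Liu et al. Take uniform states and a common cost $c\in(0,1)$. With $B=\lceil\log_2(2N+1)\rceil$ measurements, the planner can take a pivotal action whenever one exists and do nothing otherwise.

**Proposition 3.1 (Exact optimality requires exponentially many monotone measurements).** *In this example, $V_m^\uparrow=V_B$ implies $m\ge N$.*

*Proof.* Every state has positive probability, so a policy of value $V_B$ takes a pivotal action wherever one exists and does nothing elsewhere.

Start with all $X_i=1$ and all $X_i'=0$. The policy must choose $[X_i'\leftarrow1]$ for some $i$ with $X_i=1$. Set that $X_i$ to 0. The chosen action is no longer pivotal, so the policy must change its choice. Repeating this gives a decreasing chain on which the policy changes $N$ times. A monotone measurement changes at most once on a chain, so $m\ge N$. ∎

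This chain has negligible probability when $N$ is large. The substantive question is what it takes to recover most of the action value, and we turn to that next.

## 4 Main results: the price of monotone measurement

We first give one tool for upper bounds (Section 4.1) and one for lower bounds (Section 4.2), and then apply them to three classes of outcomes.

### 4.1 Isolating a helpful action

Monotone measurements can name a helpful action from a list when it is the only helpful one on the list. Random sampling arranges this if the planner guesses roughly how many actions are helpful. The following lemma is a form of the isolation argument of Valiant and Vazirani (1986).

Let $(f_a)_{a\in\mathcal N}$ be monotone Boolean functions, with $1\le|\mathcal N|\le2^B$, and let $P(x)=\{a:f_a(x)=1\}$. Say that $x$ has *scale* $j$ if
$$2^{-j-1}<|P(x)|/|\mathcal N|\le2^{-j}.$$
If $P(x)$ is nonempty, then $x$ has a scale in $\{0,\dots,B\}$.

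**Lemma 4.1 (Isolation).** *For each integer $i\ge0$ there is a random set of $i+2$ monotone measurements, with a rule that at every $x$ either abstains or returns a member of $P(x)$. The rule abstains when all the measurements equal 1. If $x$ has scale $j\ge i$, it returns a member with probability at least $2^{i-j}/(2e)$.*

*Proof.* Draw $a_1,\dots,a_{2^i}$ independently and uniformly from $\mathcal N$. Fix distinct words $z_1,\dots,z_{2^i}\in\{0,1\}^{i+2}\setminus\{\mathbf 0,\mathbf 1\}$. Define
$$M(x)=\begin{cases}\mathbf 0&\text{if no index }t\text{ has }a_t\in P(x),\\ z_t&\text{if }t\text{ is the only such index},\\ \mathbf 1&\text{if there are at least two such indices.}\end{cases}$$
The set of such indices grows with $x$, so every coordinate of $M$ is monotone. The rule returns $a_t$ on seeing $z_t$ and abstains otherwise.

If $x$ has scale $j\ge i$, then $\rho=|P(x)|/|\mathcal N|\le2^{-i}$. The rule returns a member with probability $2^i\rho(1-\rho)^{2^i-1}\ge2^i\rho/e\ge 2^{i-j}/(2e)$. ∎

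### 4.2 Counting policies on grids

Arrange $L^2$ individuals in a square so that the states improve along every row and column. A monotone measurement cuts this square along a staircase, so its $L^2$ results are described by only $2L$ bits. If each individual needs about $B$ bits of independent advice, the planner needs on the order of $LB$ measurements.

Two difficulties remain. The same action may help many individuals for the same reason, and the decision rule itself contains information about the outcome. We handle the first by crediting each reason to at most one position in the square. We handle the second by sampling many squares at once.

Let $\Omega$ be a finite set, and let $\mathcal F\subseteq\Omega$ be random, with elements included independently. For each $x$ and $a$, fix a possibly empty set of *witnesses* $W(x,a)\subseteq\Omega$. Define the success rate
$$\sigma(\pi)=2^{-s}\,\big|\{x:\mathcal F\cap W(x,\pi(x))\ne\varnothing\}\big|.$$

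**Definition 1.** A **grid** of side $L$ is an array $(x_{uv})_{u,v\in[L]}$ of states, increasing in each index, together with a partial map $o:\Omega\to[L]^2$. When $o(\omega)$ is defined, it is the **owner** of $\omega$.

**Lemma 4.2 (Grid bound).** *Let $s\ge2$, $m\ge1$ and $0<p<1$. Suppose $\mathbb P(\mathcal F\cap W(x,a)\ne\varnothing)\le p$ for all $x,a$. Suppose a random grid of side $L$, independent of $\mathcal F$, satisfies the following for some $\beta>0$:*

1. *$\mathbb P\big(x_{uv}=x,\ o(\omega)=(u,v)\big)\ge\beta2^{-s}$ for all $u,v,x,a$ and all $\omega\in W(x,a)$;*
2. *$\mathbb P(\omega\text{ has an owner})\le2^{-m}/(2s)$ for all $\omega\in\Omega$.*

*Then, with the maximum taken over $m$-monotone policies,*
$$\mathbb E_{\mathcal F}\max_\pi\sigma(\pi)\le\frac{4}{\beta\ln(1/p)}\Big(\frac{3m}{L}+\sqrt p\Big).$$

*Proof.* Draw $K=s2^m$ independent grids. A *site* $\tau$ is a position in one of them, and $x_\tau$ is its state. Let $\Omega_\tau$ consist of the elements that are owned by $\tau$ in its grid and have no owner in any other grid. These $KL^2$ sets are disjoint. Put
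$$S(\pi)=\big|\{\tau:\mathcal F\cap\Omega_\tau\cap W(x_\tau,\pi(x_\tau))\ne\varnothing\}\big|.$$

First fix $\mathcal F$ and $\pi$. For each $x$ counted by $\sigma(\pi)$, choose $\omega_x\in\mathcal F\cap W(x,\pi(x))$. By condition 2, with probability at least $1/2$ this element has no owner in $K-1$ given grids. Condition 1 and independence of the grids then give
$$\mathbb P(x_\tau=x,\ \omega_x\in\Omega_\tau)\ge\tfrac12\beta2^{-s}.$$
These events are disjoint for different $x$. Summing over $x$ and $\tau$,
$$\mathbb E_{\rm grids}\,S(\pi)\ge\tfrac12\beta KL^2\sigma(\pi).\tag{2}$$

Now fix the grids instead. The count $S(\pi)$ depends on $\pi$ only through its array of actions at the sites. A monotone measurement has at most $\binom{2L}{L}\le4^L$ restrictions to one grid, and there are at most $(2s+1)^{2^m}$ decision rules. The number $Q$ of possible arrays therefore satisfies
$$\ln Q\le KLm\ln4+2^m\ln(2s+1)\le3KLm.$$

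For a fixed array, $S$ is a sum of $KL^2$ indicators, each of mean at most $p$. They are independent because the sets $\Omega_\tau$ are disjoint. With $\xi=\frac12\ln(1/p)$,
$$\mathbb E_{\mathcal F}\,e^{\xi S}\le(1+pe^\xi)^{KL^2}\le e^{KL^2\sqrt p}.$$
Bounding a maximum by a sum and applying Jensen's inequality gives
$$\xi\,\mathbb E_{\mathcal F}\max_\pi S(\pi)\le3KLm+KL^2\sqrt p.\tag{3}$$

Maximize (2) over $\pi$, average over $\mathcal F$, and apply (3). ∎

**The random grid.** Both applications use the following states, with integer parameters $L,b\ge1$ and a width $w$ satisfying $Lb\le w=O(\sqrt s)$. Choose an integer $h$ uniformly from $[s/2-3w,\ s/2+w]$. Then choose, uniformly at random, disjoint subsets of $[s]$: a base $Z$ of size $h$, and *blocks* $G_1,\dots,G_L,H_1,\dots,H_L$ of size $b$. Set
$$x_{uv}=Z\cup G_1\cup\dots\cup G_u\cup H_1\cup\dots\cup H_v.$$

For large $s$, each $x_{uv}$ has size in $[s/3,2s/3]$ and is uniform given its size. If $\big||x|-s/2\big|\le w$, then $|x|-(u+v)b$ is one of the at most $5w$ possible values of $h$. Since $\binom{s}{|x|}\le2^s/\sqrt s$,
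$$\mathbb P(x_{uv}=x)\ge\frac{\sqrt s}{5w}\,2^{-s}.\tag{4}$$

Given $x_{uv}=x$, the blocks inside $x$ and the blocks outside $x$ are placed uniformly, and these two placements are independent. In particular, for every coordinate $i$ and large $s$,
$$\mathbb P(i\text{ lies in a block}\mid x_{uv}=x)\le 6Lb/s\le\tfrac12.\tag{5}$$

### 4.3 Monotone Boolean outcomes

The hard outcomes are variants of the random monotone DNF of Talagrand (1996). In the basic case we widen the terms from about $\sqrt s$ to about $\sqrt s\log s$ variables. This spreads the number of pivotal actions over $\Theta(\log s)$ scales within a uniform population. We construct $R$ staggered outcomes at once, because Section 4.4 will need them.

**Proposition 4.3 (Construction of hard outcomes).** *There are absolute constants $\alpha_0,C,n_0>0$ with the following property. Let $n\ge n_0$, $R\ge1$ and $1\le m\le R\ln^2n$ be integers. Take $s=R^2n$ uniform states, and allow actions on the first $n$. There are monotone Boolean functions $Y_1,\dots,Y_R$ such that*
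$$\nu(x,a)=|\{r:a\text{ is pivotal for }Y_r\text{ at }x\}|$$
*satisfies:*

*(a) $\alpha:=\mathbb P(\nu(X,a)\ge1\text{ for some }a)\ge\alpha_0$;*

*(b) for every $m$-monotone policy $\pi$,*
$$\mathbb E\,\nu(X,\pi(X))\le C\Big(\frac{m}{R\ln^2n}+n^{-1/5}\Big).$$

*When $R=1$, we may replace $\alpha_0$ by $1-\eta$ for any $\eta\in(0,1)$, with $C$ and $n_0$ depending on $\eta$.*

*Proof.* Fix a constant $A\ge1$. All estimates below hold for large $n$, uniformly in $R$. Set
$$b=\Big\lfloor\frac{A\sqrt n}{\ln n}\Big\rfloor,\qquad\Delta=b\ln n,\qquad k=\frac sb,\qquad t_r=\frac s2+3(r-1)\Delta.$$
Then $\Delta=(1-o(1))A\sqrt n$, $R\Delta\le A\sqrt s$, $b=o(k)$ and $k/\sqrt s\to\infty$.

**Construction.** For $r\in[R]$ and $T\subseteq[s]$, give the pair $(r,T)$ the weight $\theta_rb^{-|T|}$, where
$$\theta_r=n^{-1/4}(1+1/b)^{-t_r}.$$
Independently for each pair, make $T$ a *term* of $Y_r$ with probability $1-\exp(-\theta_rb^{-|T|})$. Thus a family of pairs of total weight $z$ contains no term with probability $e^{-z}$. Let $Y_r(x)=1$ if $x$ contains a term of $Y_r$.

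For fixed $r$, the sets $T\subseteq x$ have total weight
$$\lambda_r(x)=\theta_r(1+1/b)^{|x|}=n^{-1/4+\gamma(|x|-t_r)/\Delta},\tag{6}$$
where $\gamma=b\ln(1+1/b)\in[0.99,1]$. For each $i\notin x$, the sets with $T\setminus x=\{i\}$ have total weight $\lambda_r(x)/b$. All these families are disjoint. The action $[X_i\leftarrow1]$ is pivotal for $Y_r$ at $x$ exactly when no term is contained in $x$ and some term has $T\setminus x=\{i\}$. No other kind of action is pivotal.

**Many individuals can be helped.** Suppose $\big||x|-t_r\big|\le\Delta/8$. By (6), $n^{-3/8}\le\lambda_r(x)\le n^{-1/8}$. All but an $o(1)$ fraction of states have at least $n/3$ zeros among the first $n$ coordinates. If $x$ is such a state, some available action is pivotal for $Y_r$ with probability at least
$$e^{-\lambda_r(x)}\big(1-e^{-n\lambda_r(x)/(3b)}\big)=1-o(1).$$
Hence
$$\mathbb E\alpha\ge\mathbb P\big(\big||X|-t_r\big|\le\Delta/8\text{ for some }r\big)-o(1).$$

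For general $R$, take $A=1$. The $R$ intervals are disjoint and together contain at least $\sqrt s/5$ integers, all within $3\sqrt s$ of $s/2$. By the de Moivre–Laplace estimate, $|X|$ takes each such value with probability $\Omega(1/\sqrt s)$. So $\mathbb E\alpha\ge2\alpha_0$ for an absolute $\alpha_0>0$.

For $R=1$, Chebyshev's inequality gives $\mathbb E\alpha\ge1-16/A^2-o(1)$. This is at least $1-\eta/2$ for a suitable $A=A(\eta)$.

**Two negligible contributions.** Call $r$ *active* at $x$ if $-2\Delta\le|x|-t_r\le0.3\Delta$. At most one index is active, and it has $\lambda_r(x)\le n^{0.05}$.

An inactive index has $\lambda_r(x)\le n^{-2}$ or $\lambda_r(x)\ge n^{0.04}$. Consecutive values of $\lambda_r(x)$ differ by a factor of at least $n^2$. Also, $Y_r$ has a pivotal action at $x$ with probability at most $\min\{n\lambda_r(x),e^{-\lambda_r(x)}\}$. The expected number of inactive indices with a pivotal action at $x$ is therefore at most
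$$\sum_{d\ge0}\big(n^{-1-2d}+\exp(-n^{0.04+2d})\big)\le3/n.\tag{7}$$

Call $T$ *short* if $|T|\le k/10$. We have $\sum_r\theta_r\le e^{-0.49k}$ and
$$\sum_{j\le k/10}\binom sjb^{-j}\le\sum_{j\le k/10}\frac{k^j}{j!}\le(10e)^{k/10}\le e^{0.34k}.$$
So the probability that any $Y_r$ has a short term is at most $e^{-0.15k}\le1/n$.

**Applying the grid bound.** Let $\Omega$ be the set of pairs $(r,T)$ with $T$ not short, and let $\mathcal F$ be those that are terms. Put
$$W(x,[X_i\leftarrow1])=\{(r,T)\in\Omega: r\text{ is active at }x,\ T\setminus x=\{i\}\},$$
and let all other witness sets be empty. Each witness set meets $\mathcal F$ with probability at most $n^{0.05}/b\le n^{-2/5}=:p$. By (7) and the bound on short terms,
$$\mathbb E\max_\pi\mathbb E_X\,\nu(X,\pi(X))\le\mathbb E\max_\pi\sigma(\pi)+4/n.\tag{8}$$

Use the random grid with block size $b$, side $L=\lceil R\ln n\rceil$ and width $w=3A\sqrt s\ge Lb$. Every $x$ with an active index has $\big||x|-s/2\big|\le w$.

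Give $(r,T)$ an owner if exactly one element of $T$ lies outside $x_{LL}$ and $T$ meets both a $G$-block and an $H$-block. The owner is $(u,v)$, where $G_u$ and $H_v$ are the last blocks of each kind that $T$ meets.

To check condition 1, take $(r,T)\in W(x,[X_i\leftarrow1])$ and condition on $x_{uv}=x$. The owner is $(u,v)$ provided that $i$ lies in no block and that $T$ meets both $G_u$ and $H_v$. The first event has probability at least $1/2$ by (5), and it is independent of the second because $i\notin x$.

Since $|T\cap x|>k/10-1$ and $b=o(k)$, at least $k/12$ elements of $T\cap x$ remain after $G_u$ is removed. Exposing $G_u$ and then $H_v$, each meets $T$ with conditional probability at least
$$1-\Big(1-\frac{k}{12s}\Big)^b\ge1-e^{-1/12}\ge\frac1{13}.$$
By (4), condition 1 holds with $\beta=1/(15A\cdot2\cdot13^2)$.

To check condition 2, note that $x_{LL}$ contains any given $j$-element set with probability at most $(2/3)^j$. So $(r,T)$ has an owner with probability at most $s(2/3)^{k/10-1}$. This is at most $2^{-m}/(2s)$, because $m\le R\ln^2n\le\sqrt s$ and $k/\sqrt s\to\infty$.

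Lemma 4.2 now bounds the left side of (8) by $O(A)\cdot\big(m/(R\ln^2n)+n^{-1/5}\big)$.

**Choosing one realization.** Let $\zeta=\alpha_0$ in the general case, and $\zeta=\eta/2$ in the case $R=1$. Since $0\le\alpha\le1$, the event $\alpha\ge\mathbb E\alpha-\zeta$ has probability at least $\zeta$. By Markov's inequality, $\max_\pi\mathbb E_X\nu(X,\pi(X))$ exceeds $2/\zeta$ times its mean with probability at most $\zeta/2$. Some realization therefore satisfies both (a) and (b). ∎

We can now determine the worst-case fraction of action value that monotone measurements retain.

**Theorem 4.4 (Action value of monotone measurements).** *Consider the Boolean setting with any cost $c\in[0,1)$. For $B\ge1$ and $m\ge2$, let*
$$\phi(m,B)=\min\{1,\ m/B^2,\ 2^{m-B}\}.$$

*(a) For every monotone $Y$ and every distribution of the states, $V_m^\uparrow\ge\frac1{66}\phi(m,B)V_B$. Moreover, for $\eta\in(0,1)$, a set of $O(B^2\log(2/\eta))$ monotone measurements attains $(1-\eta)V_B$.*

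*(b) There is an absolute constant $C'$ such that, for all $B\ge1$ and $m\ge2$, some monotone $Y$ of uniform states has $V_B>0$ and $V_m^\uparrow\le C'\phi(m,B)V_B$.*

*(c) For every $\eta\in(0,1)$ there is $\kappa>0$ such that, for all large $B$, some monotone $Y$ of $2^B-1$ uniform states has*
$$V_B\ge(1-\eta)(1-c)\qquad\text{and}\qquad V_m^\uparrow\le\eta(1-c)\quad\text{for all }m\le\kappa B^2.$$

*Proof.* (a) Let $\mathcal N$ be the set of actions used by an optimal policy with $B$ measurements, and let $f_a(x)=Y(x^a)$. These functions are monotone. When $Y(x)=0$, the set $P(x)$ consists of the pivotal actions in $\mathcal N$. Let $\mu_j$ be the probability that $Y(X)=0$ and $X$ has scale $j$. By (1),
$$V_B\le(1-c)\sum_{j=0}^B\mu_j.$$

We apply Lemma 4.1 and replace each measurement by its disjunction with $Y$. The measurements stay monotone, and the rule now abstains whenever $Y=1$. Every returned action is therefore pivotal, so (1) is an equality for a planner who takes a returned action if there is one and otherwise does nothing. By averaging, some fixed choice of the random samples does at least as well as the expected values computed below.

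Suppose $m\ge B+2$. Apply the lemma with $i=j$ for each of the $\min\{B+1,\lfloor m/(B+2)\rfloor\}$ scales with the largest $\mu_j$. The value is at least
$$\frac1{2e}\min\Big\{1,\frac{m}{2(B+1)(B+2)}\Big\}V_B\ \ge\ \frac{\phi(m,B)}{24e}V_B.$$

Suppose $2\le m\le B+1$. For a single scale $j$, apply the lemma with $i=\min\{j,m-2\}$. The value is at least $(1-c)\mu_j/(2ed_j)$, where $d_j=\max\{1,2^{j-m+2}\}$. The best choice of $j$ gives at least $V_B/(2e\sum_jd_j)$, and
$$\sum_{j=0}^Bd_j\le B+1+2^{B-m+3}\le\frac{4B^2}{m}+8\cdot2^{B-m}\le\frac{12}{\phi(m,B)}.$$
Since $24e<66$, the first claim follows.

For the second claim, apply the lemma independently $\lceil2e\ln(1/\eta)\rceil$ times for each $i=0,\dots,B$. An individual with a pivotal action in $\mathcal N$ is missed with probability at most $\eta$.

(b) It suffices to give one example for each term in $\phi$.

For the term 1, take $s=1$ and $Y=X_1$. Then $V_m^\uparrow=V_B=(1-c)/2$.

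For the term $2^{m-B}$, take the conjunction of $s=2^B-1$ states. Exactly $s$ points have a pivotal action, and each needs a different one. Thus $V_B=(1-c)s2^{-s}$, whereas $V_m^\uparrow\le(1-c)2^m2^{-s}$.

For the term $m/B^2$, put $n=2^B-1$. If $n<n_0$ or $m>\ln^2n$, then $m/B^2$ is bounded below by a constant and the first example suffices. Otherwise use Proposition 4.3 with $R=1$, so that $s=n$ and every state is actionable. The $n$ actions $[X_i\leftarrow1]$ and the null action fit in $B$ bits, so $V_B\ge(1-c)\alpha_0$. By (1), $V_m^\uparrow\le(1-c)\cdot O(m/B^2)$.

(c) Repeat the last example with the $1-\eta$ version of Proposition 4.3 and $m=\lfloor\kappa B^2\rfloor$, taking $\kappa$ small enough. The bound extends to smaller $m$ because $V_m^\uparrow$ is nondecreasing in $m$. ∎

Part (c) bears on two notions from Liu et al. First, they observe that a monotone, fully improvable outcome has a sufficient action: under full support, if everyone with a bad outcome can be helped by some action, then one action helps them all. This does not survive approximation. In (c), all but an $\eta$ fraction of the population can be helped, yet every policy based on $\kappa B^2$ monotone measurements helps at most an $\eta$ fraction.

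Second, their pivotal measurement $Y^{[X_i\leftarrow1]}\wedge\neg Y$ is determined by two monotone measurements, so the quadratic lower bound applies to it as well. More generally, a measurement that changes value at most $q$ times on every increasing chain is determined by $q$ monotone ones (Blais et al., 2015). These are the indicators that some chain from $\mathbf 0$ to $x$ has at least $1,\dots,q$ changes. Hence any $O(B)$ measurements with value above $\eta(1-c)$ in (c) must include one that changes $\Omega(B)$ times on some chain.

### 4.4 Stochastic outcomes and unequal costs

In the Boolean setting all pivotal actions are equally good. In the general model the planner must also find an action of nearly the largest benefit. The dependence on accuracy then changes from at most logarithmic to linear in $1/\varepsilon$.

**Theorem 4.5 (Monotone stochastic outcomes).**

*(a) For every monotone outcome, every distribution of the states, all costs and every $\varepsilon\in(0,1)$, some $m=O(B^2/\varepsilon)$ satisfies $V_m^\uparrow\ge V_B-\varepsilon$.*

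*(b) There are absolute constants $\kappa,\varepsilon_0,B_0>0$ such that, for all $B\ge B_0$ and $0<\varepsilon\le\varepsilon_0$, some instance with a monotone outcome and uniform states has $V_m^\uparrow<V_B-\varepsilon$ for all $m\le\kappa B^2/\varepsilon$.*

*Proof.* (a) Let $\mathcal N$ be the set of actions used by an optimal policy with $B$ measurements. Each payoff $v_a(x)=g(x^a)-c(a)$ is monotone and at most 1. With $v^*=\max_{a\in\mathcal N}v_a$, we have $V_B\le\mathbb E[v^*(X)-g(X)]$.

Let $\delta=\varepsilon/(2e)$. For each level $t=1,\dots,\lfloor1/\delta\rfloor$ and each $i=0,\dots,B$, apply Lemma 4.1 independently to the functions $f_a=\mathbf 1\{v_a\ge t\delta\}$. This uses at most $(B+1)(B+2)/\delta$ measurements. Take an action from the highest level that returns one. If no level does, take the null action. Its payoff is nonnegative, so we count it as level 0.

Fix $x$. If $v^*(x)<\delta$, the payoff is at least $0>v^*(x)-\delta$. Otherwise let $t^*=\lfloor v^*(x)/\delta\rfloor$. Each level from 1 to $t^*$ returns an action independently, with probability at least $1/(2e)$. The level used therefore has mean at least $t^*-(2e-1)$, and the expected payoff is at least
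$$\delta(t^*+1-2e)\ge v^*(x)-\varepsilon.$$
Average over $X$ and fix the best choice of samples.

(b) Let $\varepsilon_0=\alpha_0/3$. Apply Proposition 4.3 with
$$n=2^B-1,\qquad R=\lfloor\alpha_0/(3\varepsilon)\rfloor,\qquad m=\lfloor\kappa'R\ln^2n\rfloor,$$
where $\kappa'$ is a small absolute constant. Let $g=\frac1R\sum_rY_r$, and make the available actions free.

We have $g(x^a)-g(x)\le\nu(x,a)/R$, with equality for $a=[X_i\leftarrow1]$. Hence $V_B\ge\alpha_0/R$. For $\kappa'$ small and $B$ large, $V_m^\uparrow\le\alpha_0/(2R)$. The gap is at least $\alpha_0/(2R)>\varepsilon$, and $m=\Omega(B^2/\varepsilon)$. ∎

### 4.5 Arbitrary Boolean outcomes

The preceding upper bounds do not depend on the number of states. That property is lost when the outcome is not monotone. Since there are at most $2s+1$ actions, the budgets of interest are $B\le\log_2s+O(1)$.

**Theorem 4.6 (Non-monotone outcomes).**

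*(a) If the states are independent, then for every outcome, all costs and every $\varepsilon\in(0,1)$, some $m=O\big(B\sqrt{s\log(2/\varepsilon)}\big)$ satisfies $V_m^\uparrow\ge V_B-\varepsilon$.*

*(b) For every $\eta\in(0,1)$ there are $\kappa,B_0>0$ with the following property. In the Boolean setting, whenever $B_0\le B\le\log_2s$, some outcome of $s$ uniform states has*
$$V_B\ge(1-\eta)(1-c)\qquad\text{and}\qquad V_m^\uparrow\le\eta(1-c)\quad\text{for all }m\le\kappa B\sqrt s.$$

*Proof.* (a) We use the slice functions of Berkowitz (1982). By Hoeffding's inequality, with probability at least $1-\varepsilon$ the size $|X|$ lies in a fixed interval of $O(\sqrt{s\log(2/\varepsilon)})$ integers. Let $M_1,\dots,M_B$ be optimal measurements. For each $\ell$ in the interval, measure $\mathbf 1\{|x|\ge\ell\}$, $\mathbf 1\{|x|>\ell\}$, and
$$\mathbf 1\{|x|>\ell\}\vee\big(\mathbf 1\{|x|=\ell\}\wedge M_j(x)\big),\qquad j=1,\dots,B.$$
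All of these are monotone. They reveal whether $|x|$ is in the interval and, if so, the value of $M(x)$. Follow the optimal policy in that case and do nothing otherwise. No action gains more than 1, so the loss is at most $\varepsilon$.

(b) Let $\Omega=\{0,1\}^s$, and put each point in $\mathcal F=Y^{-1}(1)$ independently with probability $p=2^{-B/2}$.

A planner with $B$ measurements can use the null action and both operations on each of $n=2^{B-1}-1$ states. The expected fraction of points with a pivotal action among these is $(1-p)(1-(1-p)^n)$. This is at least $1-\eta/3$ for large $B$.

For the monotone planner, fix a constant $A\ge2$. Use the random grid with $b=1$, $L=\lceil\sqrt s\rceil$ and $w=A\sqrt s$. Let $W(x,a)=\{x^a\}$ if $x^a\ne x$ and $\big||x|-s/2\big|\le w$, and let it be empty otherwise.

The owner of $y\in\Omega$ is $(u,v)$ if $y$ differs from $x_{uv}$ in exactly one coordinate and that coordinate lies in no block. The owner is unique, because the states $x_{uv}$ have distinct restrictions to the blocks.

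By (4) and (5), condition 1 of Lemma 4.2 holds with $\beta=1/(10A)$. Every layer of the cube with size parameter in $[s/3,2s/3]$ has at least $2^{s/3}$ points, so $y$ has an owner with probability at most $L^2s2^{-s/3}$. Condition 2 follows for $m\le\sqrt s\log_2s$ and large $s$.

By Chebyshev's inequality, at most a $1/(4A^2)$ fraction of states have $\big||x|-s/2\big|>w$. Therefore
$$\mathbb E\max_\pi\mathbb P_X\big(\pi(X)\text{ is pivotal}\big)\le\frac1{4A^2}+\frac{80A}{B\ln2}\Big(\frac{3m}{\sqrt s}+1\Big).$$
Take $m=\lfloor\kappa B\sqrt s\rfloor$. Choosing $A$ large, then $\kappa$ small and $B_0$ large, makes the right side at most $\eta/3$.

By Markov's inequality and (1), each of the two required bounds fails with probability at most $1/3$. Some outcome satisfies both. ∎

## 5 Further Related Work

**Prediction, intervention and recourse.** Perdomo (2024) compares improving predictions with expanding access to an intervention. Rawal and Lakkaraju (2020) construct small rule sets that assign recourse actions to subpopulations. Our restriction is on the form of the measurements from which an action is chosen. Testing research makes a related distinction between diagnostic and proficiency tests (Alderson et al., 2015), which Liu et al. (2023) also draw on.

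**Witness finding and single-element recovery.** Non-adaptive isolation underlies the search-to-decision reduction of Ben-David et al. (1992). The matching lower bound of Kawachi et al. (2017) uses threshold behavior of monotone properties (Bollobás and Thomason, 1987), and Rossman (2019) extends it to hidden subspaces. Related bounds are known for streaming samplers (Jowhari et al., 2011; Kapralov et al., 2017) and for linear and OR queries (Assadi et al., 2021). The idea of extracting many answers from one short description by repeated subsampling appears in the encoding argument of Kapralov et al. In these problems the queries are about the hidden set itself. Here the set of pivotal actions is a function of independent states, and a measurement may be any monotone function of those states.

**Negations and write-once memory.** Markov (1958) related the negations needed to compute Boolean functions to their changes along chains, and Blais et al. (2015) studied approximate versions. Proposition 3.1 is an argument of this kind. Chains lose a logarithmic factor when many bits must be conveyed. On a chain of length $L$, a set of $m$ monotone measurements is a write-once memory, whose total capacity is $m\log_2(L+1)$ bits (Rivest and Shamir, 1982; Heegard, 1985). Counting on chains would give only $B^2/\log B$ in Theorem 4.4, and would lose the whole factor $B$ in Theorem 4.6. The second dimension in Lemma 4.2 removes this loss.

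## 6 Conclusion

We studied whether monotone tests and predictions can replace measurements designed for action. For monotone outcomes they can, with a budget that is quadratic in the original one and independent of the number of states. Independence of the states does not reduce this overhead in the worst case. For non-monotone outcomes of independent states, the overhead grows to order $\sqrt s$ per measurement.

For a planner, the constructions suggest predicting whether *groups of interventions* would help. They also show the value of testing in sequence. For a monotone outcome in the Boolean setting, $B+2$ adaptively chosen monotone measurements attain $V_B$: measure $Y$, measure $\bigvee_{a\in\mathcal N}Y(x^a)$, and then run a binary search over $\mathcal N$.

Our lower bounds use random outcomes, and it would be useful to know which structured outcome models avoid them. We also leave open whether the factor $\log(2/\eta)$ in Theorem 4.4(a) is optimal.
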